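# Exact and Fully Scalable k-Means Clustering for Perturbation Resilient Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-means clustering of $n$ points in $\mathbb R^d$ in the Massively Parallel Computation (MPC) model when the input is $\alpha$-perturbation resilient. For $\alpha>6.1$ and aspect ratio $2^{n^{o(1)}}$, Cohen-Addad, Mirrokni and Zhong (ICML 2022) gave two constant-round algorithms. One is exact, but needs more than $k$ words per machine and more than $nk$ words in total. The other is fully scalable, but approximate. The total space of both contains a term $n^{1+O(1/\alpha^2)+o(1)}$.

We give a constant-round algorithm that is both exact and fully scalable. It works for every $\alpha>2+\sqrt3\approx3.73$, every $k$ and every aspect ratio. For $\alpha$ bounded away from $2+\sqrt3$, its total space is $O(nd)+\tilde O(n+k^{1+O(1/\alpha^2)})$, which is near-linear unless $k$ is large. The main ingredient is a threshold rule that extracts the optimal clustering from any hierarchy containing it, without dynamic programming.

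## 1. Introduction

The $k$-means problem asks for a partition of a point set into $k$ clusters that minimizes the total squared distance from the points to the means of their clusters. For massive inputs it is usually studied in the MPC model, where many small machines communicate in rounds. An MPC algorithm is *fully scalable* if the memory of a machine may be any fixed power of the input size, however small. This is hard to achieve for clustering, because a machine may be unable to store even one word per cluster.

For worst-case inputs, fully scalable algorithms have improved quickly. Czumaj et al. (2024) obtained a constant-round bicriteria approximation. Cohen-Addad, Kuhn and Parsaeian (2026) obtained a constant-factor approximation with $k$ centers in $O(\log\log n\cdot\log\log\log n)$ rounds. Czumaj et al. (2026) reduced the number of rounds to a constant, with ratio $\varepsilon^{-O(1/\varepsilon)}$ and total space $\tilde O(n^{1+\varepsilon})$. These guarantees concern the cost. They do not identify the optimal clusters, which is NP-hard in general.

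Exact recovery becomes possible on *perturbation resilient* inputs (Bilu & Linial, 2012), whose optimal clustering survives any distortion of distances by a factor of at most $\alpha$. When centers are data points, polynomial-time algorithms were found for $\alpha\ge3$ (Awasthi et al., 2012), $\alpha\ge1+\sqrt2$ (Balcan & Liang, 2016) and $\alpha\ge2$ (Angelidakis et al., 2017). When centers may lie outside the data, as means do, Awasthi et al. require $\alpha\ge2+\sqrt3$. For $\alpha>2+\sqrt3$ and fixed dimension, Agarwal et al. (2020) achieve running time $O(nk^2+n\operatorname{polylog}n)$. Each of these algorithms ends with a dynamic program on a tree, with at least $k$ table entries per node.

The closest earlier work is that of Cohen-Addad, Mirrokni and Zhong (2022), abbreviated CMZ below. They build a hierarchy of candidate clusters by locality sensitive hashing and run the dynamic program in $O(1)$ rounds. Keeping the tables gives the optimum, but requires local memory $n^\delta k$. Rounding the tables gives full scalability, but loses a factor $1+\varepsilon$. This loss matters, since a $(1+\varepsilon)$-approximation can get small clusters entirely wrong. To our knowledge, no fully scalable exact algorithm with $O(1)$ rounds was known for any constant $\alpha$.

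### 1.1. Our Results and Techniques

We obtain exactness and full scalability together, with less space and weaker assumptions. For $c>1$ and $\alpha>2+\sqrt3$, put

$$\rho(c)=\frac{4c^2}{(c^2-1)^2},\qquad c_\alpha=\frac{(\alpha-1)^2}{2\alpha}>1 .$$

Then $\rho(c_\alpha)=(16+o(1))/\alpha^2$ as $\alpha\to\infty$.

**Theorem 1.1 (Exact and fully scalable $k$-means).** *Fix constants $\alpha>2+\sqrt3$, $\rho>\rho(c_\alpha)$ and $\delta\in(0,1)$. Let $P\subset\mathbb R^d$ be a set of $n$ points that is $\alpha$-perturbation resilient to $k$-means. There is an MPC algorithm with local memory $O((nd)^\delta)$ that finds the optimal $k$-means clustering of $P$ with probability $1-O(1/n)$. It takes $O(1/\delta)$ rounds and total space*

$$O(nd)+\tilde O\big(n+\min\{k^{1+\rho},\,nk\}\big).$$

The table compares the three constant-round algorithms. It omits the space for dimension reduction, which is $O(nd\log n)$ in CMZ and $O(nd)$ here.

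| | Solution | $\alpha$ | Fully scalable | Total space | Aspect ratio |
|---|---|---|---|---|---|
| CMZ, Thm. 1.1 | exact | $>6.1$ | no | $n^{1+o(1)}(k+n^{O(1/\alpha^2)})$ | $2^{n^{o(1)}}$ |
| CMZ, Thm. 1.2 | $1+\varepsilon$ | $>6.1$ | yes | $n^{1+O(1/\alpha^2)+o(1)}$ | $2^{n^{o(1)}}$ |
| Theorem 1.1 | exact | $>2+\sqrt3$ | yes | $\tilde O(n+\min\{k^{1+\rho},nk\})$ | any |

The superlinear term improves in its exponent as well as its base. The exponent in Lemma 4.3 of CMZ is $1+5/(\alpha'^2-1)+o(1)$, where $\alpha'=(\alpha-2)/4.04$. Since $c_\alpha>2\alpha'$, we have $\rho(c_\alpha)<1/(\alpha'^2-1)$. For example, at $\alpha=10$ our space is $O(nd)+\tilde O(n+k^{1.28})$, which is near-linear for all $k\le n^{0.78}$.

Exactness and full scalability need less than resilience. Call a clustering *$c$-separated* if the distance from each cluster to the remaining points is at least $c$ times the diameter of that cluster.

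**Theorem 1.2 (Separated instances).** *Fix constants $c>1$, $\rho>\rho(c)$ and $\delta\in(0,1)$. Suppose the optimal $k$-means clustering of a set of $n$ points in $\mathbb R^d$ is unique and $c$-separated. Then it can be found with probability $1-O(1/n)$ in $O(1/\delta)$ rounds, with local memory $O((nd)^\delta)$ and total space $\tilde O(nd+n^{1+\min\{\rho,1\}})$.*

This covers all instances with a unique optimum that satisfies $\alpha$-center proximity for some constant $\alpha>2+\sqrt3$. Under the one-versus-two-cycles conjecture, the condition $c>1$ cannot be weakened to $c\ge1$ (Proposition 4.4).

Two ideas drive the proofs. The first removes the dynamic program. In a unique optimum, splitting any cluster saves strictly less than merging any two clusters costs. We give each candidate cluster a score: the largest saving obtained by splitting off one smaller candidate. Every optimal cluster then scores below every candidate that is a union of several optimal clusters. A single threshold identifies the optimum, and sorting finds the threshold.

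The second idea moves the superlinear cost from $n$ to $k$. The same split–merge inequality shows that non-adaptive sampling produces $\tilde O(k)$ *seeds* that meet every optimal cluster, including singletons. It is then enough to link points to nearby seeds. We use an asymmetric search in which a point has one key per trial and only seeds have many. The inequality also implies that only $O(\log n)$ distance scales matter.

Several tools come from earlier work:

- Taking low-diameter components of nested near neighbor graphs as candidates is due to CMZ.
- The merge cost is that of Ward (1963). The three-part case of identity (2) below is its Lance–Williams (1967) recurrence.
- Asymmetric Gaussian filters and their space–time trade-off are due to Andoni et al. (2017) and Christiani (2017), following Becker et al. (2016). Christiani combined them with the random features of Rahimi and Recht (2007). We analyze a version suited to constant rounds.
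- Our buckets use the shifted grids of Chan (1998), in the role that consistent hashing plays in Czumaj et al. (2024).

We do not claim that $2+\sqrt3$ is the best possible resilience threshold. Our arguments are specific to $k$-means, and we report no experiments.

## 2. Preliminaries and Notation

The input $P$ consists of $n$ distinct, indexed points. A *$k$-clustering* is a partition of $P$ into $k$ nonempty sets. We assume that $2\le k<n$ and that $n$ exceeds a large constant, since the other cases are trivial. The notation $\tilde O$ hides factors $\operatorname{polylog}n$. Constants in space and time bounds may depend on the fixed parameters. We write $H_n=\sum_{i\le n}1/i$.

For nonempty $S\subseteq P$, let $\operatorname{gap}(S)=\operatorname{dist}(S,P\setminus S)$ and $w(S)=\sum_{p\in S}\|p-\operatorname{mean}(S)\|^2$. The cost of a clustering $\mathcal C$ is $\sum_{C\in\mathcal C}w(C)$. We write $\mathcal C^*$ for the optimal $k$-clustering and $\mathrm{OPT}$ for its cost. A family of sets is *laminar* if any two members are nested or disjoint.

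For disjoint nonempty $A,B$ with union $S$, the *merge cost* $W(A,B)=w(S)-w(A)-w(B)$ satisfies

$$W(A,B)=\frac{|A||B|}{|S|}\|\operatorname{mean}(A)-\operatorname{mean}(B)\|^2=\frac{|A||S|}{|B|}\|\operatorname{mean}(A)-\operatorname{mean}(S)\|^2. \tag{1}$$

If $A_1,\dots,A_m$ partition $S$ and $m\ge2$, then

$$w(S)-\sum_iw(A_i)=\sum_i\Big(1-\frac{|A_i|}{|S|}\Big)W(A_i,S\setminus A_i)=\sum_{i<j}\frac{|A_i|+|A_j|}{|S|}\,W(A_i,A_j). \tag{2}$$

Indeed, by (1) and the usual variance formulas, all three expressions equal $\sum_i|A_i|\,\|\operatorname{mean}(A_i)-\operatorname{mean}(S)\|^2$. In each of the last two expressions in (2), the coefficients are positive and sum to $m-1$.

**Definition 2.1 (CMZ).** An *$\alpha$-perturbation* of $P$ is a map $\Phi$ from $P$ to a Euclidean space such that $\|p-q\|\le\|\Phi(p)-\Phi(q)\|\le\alpha\|p-q\|$ for all $p,q\in P$. The set $P$ is *$\alpha$-perturbation resilient* to $k$-means if, for every such $\Phi$, the image of $\mathcal C^*$ is the unique optimal $k$-clustering of $\Phi(P)$.

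As in the dimension reduction step of CMZ, the target space need not have dimension $d$.

**The MPC model.** Each machine has $s=\Theta((nd)^\delta)$ words, and sends and receives $O(s)$ words per round. Input and output are distributed, and the output labels each point with its cluster. A word holds an index or a real number. Machines can do exact arithmetic, evaluate standard real functions and sample Gaussians. Our claim about arbitrary aspect ratios refers to this model.

**Theorem 2.2 (Goodrich, 1999; Goodrich et al., 2011).** *Sorting, prefix sums and batched predecessor search on $M$ items take $O(1+\log_sM)$ rounds and $O(M+s)$ total space.*

We use four standard primitives with the same bounds (see also Andoni et al., 2018):

- *aggregation* of sums, minima or maxima by key;
- *lookup* of short records by key, with many requests allowed per key;
- *expansion* of each item into a prescribed number of numbered copies, where $M$ also counts the copies;
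- *broadcast* of at most $s^{3/4}$ words.

We always have $M=\tilde O(nd+n^2)$, so each primitive takes $O(1/\delta)$ rounds.

Applying a $t\times d$ matrix with $t=O(\log n)$ to all points takes $O(1/\delta)$ rounds and $O(nd+nt)$ space. To do this, cut the data matrix into $t\times t$ tiles. Each tile looks up the matching $t\times t$ block of the matrix and produces $t^2$ partial sums, which are then aggregated.

## 3. Offline Algorithm for α-Perturbation Resilient Point Sets

This section presents the algorithm without reference to machines. The proofs are in Appendix A.

### 3.1. Structural Properties

**Lemma 3.1 (Separation).** *Let $\alpha>2+\sqrt3$.*

1. *If $P$ is $\alpha$-perturbation resilient, then it satisfies $\alpha$-center proximity: $\alpha\|p-\operatorname{mean}(A)\|\le\|p-\operatorname{mean}(B)\|$ for all distinct $A,B\in\mathcal C^*$ and $p\in A$.*
2. *If $P$ satisfies $\alpha$-center proximity, then $\mathcal C^*$ is $c_\alpha$-separated.*

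Part 1 is stated as Lemma 3.2 in CMZ. We include a proof because the usual argument uses non-Euclidean perturbations, which Definition 2.1 does not allow. Part 2 is a quantitative form of Lemma 2.3 of Agarwal et al. (2020).

Let $\gamma$ be the largest value of $W(A,C\setminus A)$ over all $C\in\mathcal C^*$ and $\emptyset\ne A\subsetneq C$. Let $\mu$ be the smallest value of $W(C,C')$ over distinct $C,C'\in\mathcal C^*$.

**Lemma 3.2 (Splitting versus merging).** *If the optimal $k$-clustering is unique, then $\gamma<\mu$.*

For the rest of Section 3, assume that $\mathcal C^*$ is unique and $c$-separated, where $c>1$. Fix $\rho>\rho(c)$. Choose $c_0\in(1,c)$ with $\rho(c_0)<\rho$, and put $\theta=c/c_0$. Let $D$ be the largest diameter of an optimal cluster.

**Lemma 3.3 (No cluster is negligible).** *Every $C\in\mathcal C^*$ satisfies*

$$D^2\le36\,|C|\operatorname{gap}(C)^2\qquad\text{and}\qquad \mathrm{OPT}\le18\,kdH_n\,|C|\operatorname{gap}(C)^2 .$$

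### 3.2. Near Neighbor Graph via Asymmetric Filters

Let $Q\subseteq P$ be a set of $m\ge1$ seeds, let $r>0$ be a scale, and let $\zeta>0$ be a constant. For $\tau>0$, put

$$a=e^{-\tau}-\tau^2,\qquad b=e^{-c_0^2\tau}+\tau^2,\qquad F=\frac{1-b^2}{(a-b)^2}.$$

As $\tau\to0$, we have $1-a^2\sim2\tau$, $1-b^2\sim2c_0^2\tau$ and $a-b\sim(c_0^2-1)\tau$. Hence $(1-a^2)F\to\rho(c_0)$. Fix a constant $\tau$ for which $0<b<a<1$ and $(1-a^2)F\le\rho$. With $Z$ a standard Gaussian, define

$$K=\lceil F/\zeta\rceil,\qquad \eta=\frac{\sqrt{2+2(1-b^2)\ln(4m^{1/K})}}{a-b},$$

$$T=\Big\lceil\frac1{\Pr[\eta\le Z\le\eta+1/\eta]}\Big\rceil,\qquad M=m\,\big(T\Pr[Z\ge a\eta]\big)^K .$$

**Algorithm 1: Near Neighbor Pointers**

1. Let $t=\lceil8\tau^{-4}\ln n\rceil$. Draw independent $\omega_1,\dots,\omega_t\sim\mathcal N(0,2\tau r^{-2}I_d)$. Map each $p\in P$ to the unit vector $\varphi(p)=t^{-1/2}(\cos\langle\omega_i,p\rangle,\sin\langle\omega_i,p\rangle)_{i\le t}$.
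2. Perform $\lceil3\cdot4^{K+1}\ln n\rceil$ independent trials of the following.
   - Draw $K$ blocks of $T$ independent standard Gaussian vectors in $\mathbb R^{2t}$, called *filters*.
   - The *key* of $p\in P$ lists, for each block, the index of the first filter $g$ with $\langle g,\varphi(p)\rangle\in[\eta,\eta+1/\eta]$. It is undefined if some block has no such filter.
   - A seed $q$ *holds* every key whose $K$ filters all satisfy $\langle g,\varphi(q)\rangle\ge a\eta$. Abandon the trial if there are more than $4^{K+1}M$ pairs (seed, held key).
   - Propose to each $p$ the seed of least index that holds the key of $p$, if there is one.
3. Let $f(p)$ be the seed $q$ of least index that was proposed to $p$ and passes the test $\langle\varphi(p),\varphi(q)\rangle>b$. If there is none, let $f(p)=p$.

The *direct variant* replaces step 2 by proposing every seed to every point.

**Lemma 3.4.** *We have $T=\tilde O(m^\zeta)$ and $M=O(m^{1+\rho})$. In either variant, with probability $1-O(n^{-2})$:*

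1. *$\|p-f(p)\|<c_0r$ for all $p\in P$.*
2. *$f$ is constant on every $C\in\mathcal C^*$ that meets $Q$ and has $\operatorname{diam}(C)\le r$ and $\operatorname{gap}(C)\ge c_0r$.*

### 3.3. Clustering Algorithm

#### 3.3.1. Finding Scales and Seeds

Draw a standard Gaussian vector $g\in\mathbb R^d$ and sort the numbers $\langle g,p\rangle$ for $p\in P$. Let $\ell$ be the $k$-th largest difference between consecutive numbers. Define the scales

$$r_j=\theta^j\ell/n^3\qquad\text{for }0\le j\le L:=\lceil8\log_\theta n\rceil .$$

**Lemma 3.5 (Few scales suffice).** *With probability $1-O(1/n)$, the following hold. First, $r_L\ge D$. Second, every $C\in\mathcal C^*$ has $\operatorname{gap}(C)\ge nr_0$. Third, for every $C\in\mathcal C^*$ there is a $j$ with $\operatorname{diam}(C)\le r_j$ and $\operatorname{gap}(C)\ge c_0r_j$.*

Call the scales *good* if these conclusions hold.

At scale $r$, consider $d+1$ grids, numbered $0,\dots,d$. Grid $u$ consists of the hyperplanes $x_i=4r(u+(d+1)z)$, for $i\le d$ and $z\in\mathbb Z$. Each coordinate of a point is at distance less than $2r$ from at most one multiple of $4r$. So some grid has all its hyperplanes at distance at least $2r$ from the point. The *bucket* of the point is the first such grid, together with the cell of that grid containing the point.

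**Algorithm 2: Seeds**

1. For all $0\le j\le L$ and $0\le h\le\log_2n$, sample each point independently with probability $2^{-h}$. Form $Q_{j,h}$ by keeping one sampled point from each bucket at scale $r_j$ that has one.
2. Return the union $Q$ of those sets $Q_{j,h}$ that have at most $k\log^7n$ points.

**Lemma 3.6 (Seeds meet every cluster).** *The output satisfies $|Q|=O(k\log^9n)$. If $d=O(\log n)$ and the scales are good, then $Q$ meets every optimal cluster with probability $1-O(n^{-2})$.*

#### 3.3.2. Finding Candidate Clusters

**Algorithm 3: Candidates**

1. For $0\le j\le L$, run Algorithm 1 with seeds $Q$ and scale $r_j$. Call the result $f_j$.
2. Let $G_j$ be the graph on $P$ with the edges $\{p,f_i(p)\}$ for all $p\in P$ and $i\le j$.
3. Return the family $\mathcal F$ of all nonempty sets $f_j^{-1}(x)$, over all $j$ and $x$, that no edge of $G_j$ leaves.

**Lemma 3.7 (Candidates contain the optimum).** *The family $\mathcal F$ is laminar, and each point lies in at most $L+1$ of its members. If the scales are good and $Q$ meets every optimal cluster, then $\mathcal C^*\subseteq\mathcal F$ with probability $1-O(1/n)$.*

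#### 3.3.3. Selection by a Threshold

**Algorithm 4: Selection**

1. For each $S\in\mathcal F$, compute
$$\operatorname{score}(S)=\max\{W(U,S\setminus U):U\in\mathcal F,\ U\subsetneq S\},$$
where an empty maximum is $0$.
2. For $\lambda\ge0$, let $\mathcal S_\lambda$ consist of the inclusion-maximal members of $\{S\in\mathcal F:\operatorname{score}(S)\le\lambda\}$.
3. Among the scores, find a value $\lambda$ for which $\mathcal S_\lambda$ is a $k$-clustering of $P$. Return $\mathcal S_\lambda$.

**Theorem 3.8 (Threshold rule).** *Let $P$ be any point set with a unique optimal $k$-clustering $\mathcal C^*$. Let $\mathcal F\supseteq\mathcal C^*$ be any laminar family of nonempty subsets of $P$. Then a value $\lambda$ as in step 3 exists, and every such value gives $\mathcal S_\lambda=\mathcal C^*$.*

This theorem uses neither resilience nor separation.

## 4. Implementation in the MPC Model

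Each step above reduces to a constant number of the primitives of Section 2. The proofs omitted here are in Appendix B.

### 4.1. Finding Candidate Clusters in MPC

**Lemma 4.1 (Algorithms 1–3 in MPC).** *Each of the following takes $O(1/\delta)$ rounds:*

1. *computing the scales, in space $O(nd)$;*
2. *Algorithm 2 for $d=O(\log n)$, in space $\tilde O(n)$;*
3. *Algorithm 3 with $m$ seeds, in space $\tilde O(nd+\min\{m^{1+\rho},nm\})$.*

*At the end of Algorithm 3, each point has the list of the candidates that contain it.*

### 4.2. Selection in MPC

**Lemma 4.2 (Algorithm 4 in MPC).** *Given these lists, Algorithm 4 takes $O(1/\delta)$ rounds and space $\tilde O(nd)$.*

### 4.3. Final MPC k-Means Algorithms

*Proof of Theorem 1.2.* Compute the scales, take $Q=P$, and run Algorithms 3 and 4. By Lemmas 3.5 and 3.7, with probability $1-O(1/n)$ the family $\mathcal F$ is laminar and contains $\mathcal C^*$. By Theorem 3.8, the output is then $\mathcal C^*$. Lemmas 4.1 and 4.2 with $m=n$ give the resource bounds. ∎

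*Proof of Theorem 1.1.* Choose a constant $\alpha_0\in(2+\sqrt3,\alpha)$ with $\rho(c_{\alpha_0})<\rho$. By the lemma of Johnson and Lindenstrauss (1984), a suitably scaled Gaussian matrix $\Phi$ with $O(\log n)$ rows is an $(\alpha/\alpha_0)$-perturbation of $P$ with probability $1-O(1/n)$. Computing $P'=\Phi(P)$ takes space $O(nd+n\log n)$.

The unique optimum of $P'$ is the image of $\mathcal C^*$. An $\alpha_0$-perturbation of $P'$ composed with $\Phi$ is an $\alpha$-perturbation of $P$, so $P'$ is $\alpha_0$-perturbation resilient. By Lemma 3.1, its optimum is $c_{\alpha_0}$-separated.

Compute the scales for $P'$ and run Algorithms 2, 3 and 4 on $P'$. By Lemmas 3.5–3.7 and Theorem 3.8, the output is optimal with probability $1-O(1/n)$. The dimension is now $O(\log n)$ and $m=\tilde O(k)$. By Lemmas 4.1 and 4.2, these steps take $O(1/\delta)$ rounds and space $\tilde O(n+\min\{k^{1+\rho},nk\})$. One more aggregation, in space $O(nd)$, gives the cluster means in $\mathbb R^d$. ∎

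The same algorithm is fast sequentially, in any dimension.

**Corollary 4.3.** *Under the hypotheses of Theorem 1.1, for every constant $\zeta>0$, the optimum can be found with probability $1-O(1/n)$ in sequential time $\tilde O(nd+nk^\zeta+k^{1+\rho})$.*

### 4.4. Limits

The one-versus-two-cycles conjecture concerns MPC algorithms with polynomial total space and local memory $n^\sigma$, for a constant $\sigma<1$. It states that they need $\Omega(\log n)$ rounds to distinguish one $n$-cycle from two $n/2$-cycles (see Yaroslavtsev & Vadapalli, 2018).

**Proposition 4.4.** *Assume this conjecture. Then no fully scalable algorithm with polynomial total space and $o(\log n)$ rounds finds the optimal $k$-means clustering, with probability at least $0.9$, on all inputs whose optimum is unique and $1$-separated.*

There is also an obstacle to removing the term $k^{1+\rho}$. For $k=n-1$, the optimum merges the closest pair. The instance is $\alpha$-perturbation resilient whenever every other pair is more than $\alpha$ times as far apart. So near-linear space for all $k$ would give near-linear space for this gap version of the high-dimensional closest pair problem.

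## References

Agarwal, P. K., Chang, H.-C., Munagala, K., Taylor, E., and Welzl, E. Clustering under perturbation stability in near-linear time. arXiv:2009.14358, 2020.

Andoni, A., Laarhoven, T., Razenshteyn, I., and Waingarten, E. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

Andoni, A., Song, Z., Stein, C., Wang, Z., and Zhong, P. Parallel graph connectivity in log diameter rounds. *FOCS*, 2018.

Angelidakis, H., Makarychev, K., and Makarychev, Y. Algorithms for stable and perturbation-resilient problems. *STOC*, 2017.

Awasthi, P., Blum, A., and Sheffet, O. Center-based clustering under perturbation stability. *Information Processing Letters*, 112, 2012.

Balcan, M. F. and Liang, Y. Clustering under perturbation resilience. *SIAM Journal on Computing*, 45, 2016.

Becker, A., Ducas, L., Gama, N., and Laarhoven, T. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.

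Bilu, Y. and Linial, N. Are stable instances easy? *Combinatorics, Probability and Computing*, 21, 2012.

Chan, T. M. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 20, 1998.

Christiani, T. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*, 2017.

Cohen-Addad, V., Kuhn, F., and Parsaeian, Z. An efficient massively parallel constant-factor approximation algorithm for the k-means problem. *SODA*, 2026.

Cohen-Addad, V., Mirrokni, V., and Zhong, P. Massively parallel k-means clustering for perturbation resilient instances. *ICML*, 2022.

Czumaj, A., Gao, G., Jiang, S. H.-C., Krauthgamer, R., and Veselý, P. Fully scalable MPC algorithms for clustering in high dimension. *ICALP*, 2024.

Czumaj, A., Jiang, S. H.-C., Jin, Y., Lou, J., and Wang, W. Fully scalable MPC algorithms for Euclidean clustering: Constant approximation in constant rounds. arXiv:2604.00954, 2026.

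Goodrich, M. T. Communication-efficient parallel sorting. *SIAM Journal on Computing*, 29, 1999.

Goodrich, M. T., Sitchinava, N., and Zhang, Q. Sorting, searching, and simulation in the MapReduce framework. *ISAAC*, 2011.

Johnson, W. B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

Lance, G. N. and Williams, W. T. A general theory of classificatory sorting strategies: 1. Hierarchical systems. *The Computer Journal*, 9, 1967.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NIPS*, 2007.

Ward, J. H. Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58, 1963.

Yaroslavtsev, G. and Vadapalli, A. Massively parallel algorithms and hardness for single-linkage clustering under $\ell_p$ distances. *ICML*, 2018.

## A. Missing Details of Section 3

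### A.1. Proof of Lemma 3.1

Fix distinct $A,B\in\mathcal C^*$ with means $z_A,z_B$. The means are distinct: otherwise merging $A$ and $B$ would be free, and splitting off one point would then lower the cost. Rescale so that $\|z_A-z_B\|=1$, and let $t(x)=\langle x-z_A,z_B-z_A\rangle$. Write $\mathbb E$ for the average over $A$. Then $t$ is $1$-Lipschitz, $\mathbb E\,t=0$, and

$$\|x-z_B\|^2-\|x-z_A\|^2=1-2t(x).$$

In an optimal clustering, every point is at least as close to its own mean as to any other. Hence $t\le1/2$ on $A$ and $t\ge1/2$ on $B$.

Put $\beta=\sqrt{\alpha^2-1}$, $u=1/(\alpha+1)$ and $v=1/(\alpha-1)$. Since $(\alpha-1)^2>2\alpha$,

$$u+v=\frac{2\alpha}{\beta^2}<\frac{(\alpha-1)^2}{\beta^2}=1-2u,\qquad \frac u{u+v}=\frac{\alpha-1}{2\alpha}>v. \tag{3}$$

Center proximity for $p\in A$ with respect to $B$ is equivalent to

$$\beta^2\|p-z_A\|^2\le1-2t(p). \tag{4}$$

**Part 1.** Let $g$ be a real $1$-Lipschitz function on $A\cup B$ that takes a constant value $g_B$ on $B$. Extend it to a $1$-Lipschitz function on $P$ by $g(x)=\min_{y\in A\cup B}(g(y)+\|x-y\|)$. The map $x\mapsto(x,\beta g(x))$ is an $\alpha$-perturbation. After this map, each $p\in A$ is therefore still at least as close to the mean of $A$ as to the mean of $B$. This says

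$$\beta^2\big[(g(p)-\mathbb E g)^2-(g(p)-g_B)^2\big]\le1-2t(p). \tag{5}$$

*Step 1: $t\le u$ on $A$.* Let $p$ maximize $t$ on $A$, and take $g=\min\{t,t(p)\}$. Then $g=t$ on $A$ and $g_B=t(p)$. Inequality (5) gives $\alpha^2t(p)^2\le(1-t(p))^2$, so $t(p)\le u$. By symmetry, $t\ge1-u$ on $B$. Thus every $x\in A$ satisfies

$$\operatorname{dist}(x,B)\ge h(x):=1-u-t(x)\ge1-2u.$$

*Step 2: $t\ge-v$ on $A$.* Take $g=t$ on $A$ and $g_B=-v$. This function is $1$-Lipschitz provided $|t(x)+v|\le h(x)$ on $A$. That holds because $t(x)+v\le u+v<h(x)$ by (3), and $-t(x)-v\le h(x)$ trivially. Now (5) reads $-2\beta^2v\,t(p)-\beta^2v^2\le1-2t(p)$. Since $\beta^2v=\alpha+1$, this simplifies to $t(p)\ge-v$.

*Step 3: $\|p-q\|\le h(q)$ for all $p,q\in A$.* Let $g_p(x)=\operatorname{dist}(x,B\cup\{p\})$. It vanishes at $p$ and on $B$, so (5) gives

$$\mathbb E g_p\le\psi(t(p)),\qquad\text{where }\psi(y)=\sqrt{1-2y}/\beta. \tag{6}$$

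The function $\psi$ is decreasing and concave, with $\psi(-v)=v$, $\psi(u)=u$ and $\psi'(u)=-v$. Let $e(x)=u-t(x)$. On $A$ it lies in $[0,u+v]$ and has average $u$. By monotonicity for $p$ and the tangent at $u$ for $q$,

$$\mathbb E(g_p+g_q)\le v+u+v\,e(q).$$

Suppose that $\|p-q\|>h(q)$. Then every $x\in A$ satisfies

$$g_p(x)+g_q(x)\ge\min\{h(q),h(x)\}=1-2u+\min\{e(q),e(x)\}\ge1-2u+\frac{e(q)e(x)}{u+v}.$$

Averaging gives $\mathbb E(g_p+g_q)\ge1-2u+\frac u{u+v}e(q)$. The two bounds contradict (3).

*Conclusion.* By Step 3, $\|x-p\|\le h(x)\le\operatorname{dist}(x,B)$ for all $x,p\in A$. So $g_p(x)=\|x-p\|$ on $A$. Convexity and (6) give $\|p-z_A\|\le\mathbb Eg_p\le\psi(t(p))$, which is (4).

**Part 2.** Completing the square in (4) shows that $A$ lies in the ball of radius $\alpha/\beta^2$ around $z_A-(z_B-z_A)/\beta^2$. Hence $\operatorname{diam}(A)\le2\alpha/\beta^2$, and $t\le(\alpha-1)/\beta^2=u$ on $A$. Symmetrically, $t\ge1-u$ on $B$. Therefore

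$$\operatorname{dist}(A,B)\ge1-2u=(\alpha-1)^2/\beta^2\ge c_\alpha\operatorname{diam}(A).\qquad∎$$

### A.2. Proof of Lemma 3.2

Choose $C\in\mathcal C^*$ and a partition $\{A,B\}$ of $C$ with $W(A,B)=\gamma$. Let $C',C''$ be distinct optimal clusters. We show that $W(C',C'')>\gamma$.

Suppose first that $C\notin\{C',C''\}$. Splitting $C$ and merging $C'$ with $C''$ gives a different $k$-clustering, of cost $\mathrm{OPT}-\gamma+W(C',C'')$. Uniqueness gives the claim.

Now suppose that $C=C''$. Replacing $C,C'$ by $A\cup C',B$ gives a different $k$-clustering, of cost $\mathrm{OPT}-\gamma+W(A,C')$. So $W(A,C')>\gamma$, and likewise $W(B,C')>\gamma$.

Apply (2) to the partition $A,B,C'$ of $C\cup C'$. The first expression equals $\gamma+W(C,C')$. The last is a combination of $W(A,B)$, $W(A,C')$ and $W(B,C')$ with positive coefficients summing to $2$, so it exceeds $2\gamma$. Hence $W(C,C')>\gamma$. ∎

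### A.3. Proof of Lemma 3.3

Let $C'$ be the optimal cluster nearest to $C$. Separation gives $\operatorname{diam}(C)\le\operatorname{gap}(C)$ and $\operatorname{diam}(C')\le\operatorname{gap}(C')\le\operatorname{gap}(C)$. So the two means are within distance $3\operatorname{gap}(C)$. By Lemma 3.2 and (1),

$$\gamma<W(C,C')\le9|C|\operatorname{gap}(C)^2.$$

It remains to prove $\operatorname{diam}(S)^2\le4\gamma$ and $w(S)\le2dH_n\gamma$ for every $S\in\mathcal C^*$ with $|S|\ge2$. By (1), every nonempty $A\subsetneq S$ satisfies

$$|A|\,\|\operatorname{mean}(A)-\operatorname{mean}(S)\|^2\le\gamma. \tag{7}$$

Taking singletons shows that $S$ lies within distance $\sqrt\gamma$ of its mean. This is the first bound.

For the second, fix a coordinate. Let $y_1\ge y_2\ge\dots>0$ be the positive deviations of the points of $S$ from their mean in this coordinate. There are fewer than $|S|$ of them. Applying (7) to the first $j$ of these points gives $jy_j^2\le\gamma$, so $\sum_jy_j^2\le H_n\gamma$. The negative deviations obey the same bound. Summing over the coordinates finishes the proof. ∎

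### A.4. Proof of Lemma 3.4

**Sizes.** We have $\eta\ge1$ and $e^{\eta^2/2}=O(m^{F/K})$. The Gaussian density on $[\eta,\eta+1/\eta]$ is $\Omega(e^{-\eta^2/2})$. Hence $T=O(\eta e^{\eta^2/2})=\tilde O(m^\zeta)$. Since $\Pr[Z\ge a\eta]\le e^{-a^2\eta^2/2}/(a\eta)$,

$$T\Pr[Z\ge a\eta]=O\big(m^{(1-a^2)F/K}\big)=O(m^{\rho/K}).$$

As $K$ is constant, $M=O(m^{1+\rho})$. The blocks are independent, so $M$ is exactly the expected number of pairs (seed, held key) in a trial. By Markov's inequality, a trial is abandoned with probability at most $4^{-K-1}$.

**Features.** The inner product $\langle\varphi(p),\varphi(q)\rangle$ is the average of the $t$ independent variables $\cos\langle\omega_i,p-q\rangle$. Each has mean $\exp(-\tau\|p-q\|^2/r^2)$. By Hoeffding's inequality and a union bound, with probability $1-O(n^{-2})$ all these averages are within $\tau^2$ of their means. Condition on this event.

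Pairs at distance at most $r$ now have inner product at least $a$. Pairs at distance at least $c_0r$ have inner product at most $b$, so they fail the test in step 3. This proves property 1.

Let $C$ be as in property 2, let $q^*$ be its seed of least index, and let $p\in C$. The seed $q^*$ passes the test for $p$, and no seed outside $C$ does. So $f(p)=q^*$ as soon as $q^*$ is proposed to $p$. This settles the direct variant.

**One trial.** Each block has a filter suitable for $p$ with probability at least $1-1/e>1/2$. So the key of $p$ is defined with probability at least $2^{-K}$.

Condition on the value of the key. Its $K$ filters are independent Gaussians $g$, each conditioned on $X=\langle g,\varphi(p)\rangle\in[\eta,\eta+1/\eta]$. For a seed $q$ with $z=\langle\varphi(p),\varphi(q)\rangle$, we can write

$$\langle g,\varphi(q)\rangle=zX+\sqrt{1-z^2}\,Z,$$

where $Z$ is a standard Gaussian independent of $X$.

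If $z\ge a$, this is at least $a\eta$ whenever $Z\ge0$. So $q^*$ holds the key with probability at least $2^{-K}$.

Now let $q\notin C$, so that $z\le b$. If $z=-1$, then $q$ cannot hold the key. Otherwise a filter needs $Z\ge(a\eta-zX)/\sqrt{1-z^2}$. The derivative of this threshold in $z$ is $(a\eta z-X)/(1-z^2)^{3/2}$, which is negative. The threshold is therefore at least

$$\frac{a\eta-bX}{\sqrt{1-b^2}}\ge\frac{(a-b)\eta-b/\eta}{\sqrt{1-b^2}}\ge\sqrt{2\ln(4m^{1/K})}.$$

For the last step, the numerator is positive because $(a-b)\eta\ge\sqrt2$, and its square is at least $(a-b)^2\eta^2-2$. Thus $q$ holds the key with probability at most $(4m^{1/K})^{-K}=4^{-K}/m$.

If $q^*$ holds the key, no seed outside $C$ holds it, and the trial is not abandoned, then $q^*$ is proposed to $p$. This has probability at least

$$2^{-K}(2^{-K}-4^{-K})-4^{-K-1}\ge4^{-K-1}.$$

So all trials fail for $p$ with probability at most $n^{-3}$. A union bound over $p$ completes the proof. ∎

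### A.5. Proof of Lemma 3.5

A standard Gaussian has absolute value outside $[n^{-3},n]$ with probability $O(n^{-3})$. So with probability $1-O(1/n)$, all $p,q\in P$ satisfy

$$n^{-3}\|p-q\|\le|\langle g,p-q\rangle|\le n\|p-q\|.$$

Cut the sorted list at its $k$ largest differences, and pick one point from each of the $k+1$ pieces. Two of these points share an optimal cluster, so $D\ge\ell/n$. Lemma 3.3 now gives

$$\operatorname{gap}(C)\ge D/(6\sqrt n)\ge\ell/n^2=nr_0 .$$

Next, cut only at the $k-1$ largest differences. Each piece has projected length at most $n\ell$, and hence diameter at most $n^4\ell$. Thus $D^2/2\le\mathrm{OPT}\le n^9\ell^2$, which gives $D\le n^5\ell\le r_L$.

Finally, take the least $j$ with $r_j\ge\operatorname{diam}(C)$. If $j=0$, then $\operatorname{gap}(C)\ge nr_0\ge c_0r_0$. Otherwise $c_0r_j<c_0\theta\operatorname{diam}(C)\le\operatorname{gap}(C)$. ∎

### A.6. Proof of Lemma 3.6

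There are $O(\log^2n)$ pairs $(j,h)$, which gives the size bound.

A bucket at scale $r$ has diameter at most $\Gamma r$, where $\Gamma=4(d+1)\sqrt d$. Points in different buckets of the same grid are at least $4r$ apart. So a ball of radius $r$ meets at most $d+1$ buckets.

Fix $C\in\mathcal C^*$. Let $j\le L$ be the largest index with $\Gamma r_j<\operatorname{gap}(C)$. It exists because $\operatorname{gap}(C)\ge nr_0$ and $\Gamma<n$. Let $h$ be the largest integer with $2^{-h}\ge\min\{1,3\ln n/|C|\}$. Then $0\le h\le\log_2n$ and $2^{-h}\le6\ln n/|C|$.

With probability at least $1-n^{-3}$, the sample for $(j,h)$ contains a point of $C$. The bucket of that point contains no input point outside $C$, so $Q_{j,h}$ meets $C$. It remains to show that $Q_{j,h}$ is small enough to be kept.

Call a point *remote* if it is farther than $r_j$ from the mean of its own optimal cluster. The other points occupy at most $k(d+1)$ buckets. If $j=L$, there are no remote points, because $r_L\ge D$. If $j<L$, then $r_j\ge\operatorname{gap}(C)/(\theta\Gamma)$. By Lemma 3.3, the number of remote points is then at most

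$$\mathrm{OPT}/r_j^2\le18\,kdH_n\theta^2\Gamma^2|C|=O(k|C|\log^5n).$$

So the expected number of sampled remote points is $O(k\log^6n)$. By the Chernoff bound, $|Q_{j,h}|\le k\log^7n$ with probability at least $1-n^{-3}$. Take a union bound over $C$. ∎

### A.7. Proof of Lemma 3.7

Let $S=f_j^{-1}(x)$ be a candidate. All its points are joined to $x$ in $G_j$, and no edge leaves $S$. So $x\in S$, and $S$ is a connected component of $G_j$. The graphs $G_0\subseteq\dots\subseteq G_L$ are nested, so their components form a laminar family. Each point lies in one component of each graph.

With probability $1-O(L/n^2)$, Lemma 3.4 holds at all scales. Given $C\in\mathcal C^*$, take $j$ with $\operatorname{diam}(C)\le r_j$ and $\operatorname{gap}(C)\ge c_0r_j$. Every edge of $G_j$ is shorter than $c_0r_j$, so none leaves $C$. Moreover, $f_j$ takes a single value $x$ on $C$. It follows that $x\in C$ and that no outside point maps to $x$. Hence $C=f_j^{-1}(x)\in\mathcal F$. ∎

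### A.8. Proof of Theorem 3.8

Let $\lambda^*=\max_{C\in\mathcal C^*}\operatorname{score}(C)$. By the definition of $\gamma$, we have $\lambda^*\le\gamma$.

Suppose $S\in\mathcal F$ strictly contains an optimal cluster. No optimal cluster can contain $S$. By laminarity, $S$ is therefore a union of optimal clusters $C_1,\dots,C_m$ with $m\ge2$, and each $C_i$ belongs to $\mathcal F$. Dividing the last two expressions in (2) by $m-1$ turns both into weighted averages. Together with Lemma 3.2, this gives

$$\operatorname{score}(S)\ge\max_iW(C_i,S\setminus C_i)\ge\min_{i<j}W(C_i,C_j)\ge\mu>\gamma\ge\lambda^*.$$

So every optimal cluster belongs to $\mathcal S_{\lambda^*}$. The members of $\mathcal S_{\lambda^*}$ are disjoint and $\mathcal C^*$ covers $P$. Hence $\mathcal S_{\lambda^*}=\mathcal C^*$.

If $\lambda\le\lambda'$, every member of $\mathcal S_\lambda$ lies in a member of $\mathcal S_{\lambda'}$. So any $\mathcal S_\lambda$ that is a $k$-clustering refines or coarsens $\mathcal C^*$. Both have $k$ parts, so they are equal. ∎

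## B. Missing Details of Section 4

### B.1. Proof of Lemma 4.1

The scales need one projection and two sorts. In Algorithm 2, a point fits on a machine, so its samples and buckets are computed locally. One aggregation chooses the bucket representatives, and another counts them. All pairs $(j,h)$ are handled in parallel.

For Algorithm 1, run all scales and trials in parallel, which costs a factor $O(\log^2n)$ in space. The features come from a matrix product and occupy $O(\log n)$ words per point.

If $nm\le m^{1+\rho}$, use the direct variant. Expand each point into $m$ copies, and let the $i$-th copy look up the features of the $i$-th seed.

Otherwise, take $\zeta=\delta/2$. The filters of all trials occupy $\tilde O(n^{\delta/2})$ words, so one machine can draw and broadcast them. Each point computes its key locally.

The keys held by a seed form a Cartesian product of $K$ lists, each of length at most $T$. A machine treats its seeds one at a time and records only the size of each product. Summing these sizes decides whether the trial is abandoned, before any held key is written down.

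In a surviving trial, expand each seed, with its features, into one copy per held key. The $i$-th copy recomputes the lists and outputs the $i$-th element of their product. There are $O(m^{1+\rho})$ copies. An aggregation finds the least seed for each key. Lookups deliver that seed and its features to the points with that key. The test in step 3 is local, and one more aggregation gives $f$.

For Algorithm 3, take each edge $\{p,f_i(p)\}$ and each $j\ge i$, and look up the value of $f_j$ at both endpoints. If the values differ, mark both as invalid at level $j$. The unmarked nonempty fibers are the candidates. This uses $O(nL^2)$ records.

Name each candidate by its size and the least index of its points. In a laminar family this name determines the set, so repetitions across levels are recognized. Each point then looks up its at most $L+1$ names. ∎

### B.2. Proof of Lemma 4.2

Compute the means of all candidates coordinate by coordinate. This takes space $\tilde O(nd)$ and does not require a point to fit on one machine.

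For each candidate $U$, the list of its point of least index contains every candidate $S\supsetneq U$. That point generates all such pairs $(U,S)$. There are $\tilde O(n)$ pairs in total. Expand each pair over the $d$ coordinates and evaluate $W(U,S\setminus U)$ by the last formula in (1). Aggregations and lookups give all scores, and then the values

$$\operatorname{up}(U)=\min\{\operatorname{score}(S):S\in\mathcal F,\ S\supsetneq U\},$$

where an empty minimum is $\infty$. We have $U\in\mathcal S_\lambda$ exactly when $\operatorname{score}(U)\le\lambda<\operatorname{up}(U)$.

For each $U$ whose interval is nonempty, place the vector $(1,|U|)$ at position $\operatorname{score}(U)$. Place its negative at position $\operatorname{up}(U)$, if that is finite. The sum of the vectors at positions at most $\lambda$ is

$$\Big(|\mathcal S_\lambda|,\ \sum_{U\in\mathcal S_\lambda}|U|\Big).$$

The members of $\mathcal S_\lambda$ are disjoint, so they form a $k$-clustering exactly when this sum is $(k,n)$. Sorting, prefix sums and predecessor search evaluate the sum at every score. Broadcast a score $\lambda$ where it equals $(k,n)$. Each point then selects the member of its list whose interval contains $\lambda$. ∎

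### B.3. Proof of Corollary 4.3

Run the algorithm of Theorem 1.1 sequentially, using filters with the given $\zeta$. The projection takes time $\tilde O(nd)$. Evaluating all filters on all points takes time $\tilde O(nT)=\tilde O(nk^\zeta)$. Once the lists of each seed are known, enumerating and sorting the held keys takes time $\tilde O(k^{1+\rho})$. Every other step scans or sorts $\tilde O(n)$ words. ∎

### B.4. Proof of Proposition 4.4

We use an incidence-vector embedding, in the spirit of the single-linkage reduction of Yaroslavtsev and Vadapalli (2018).

Given one $n$-cycle or two $n/2$-cycles, subdivide every edge. Then subdivide two distinct random edges once more, and delete one edge. The resulting graph $H$ has $N=2n+2$ vertices.

In the one-cycle case, $H$ is a path with an even number of vertices, so it has a unique perfect matching. In the two-cycle case, the random edges lie in different cycles with probability at least $1/2$. Both components of $H$ then have an odd number of vertices, and $H$ has no perfect matching.

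Map each vertex to its edge-incidence vector. Give each of the two vertices of degree one an additional private coordinate equal to $1$. Adjacent vertices then have squared distance $2$, and all other pairs have squared distance $4$. Set $k=N/2$. This construction takes $O(1)$ rounds and polynomial space.

Suppose $H$ is a path. A set of $m$ vertices spans $e\le m-1$ edges, so its cost is

$$\frac1m\Big(4\binom m2-2e\Big)=2(m-1)-\frac{2e}m\ge2m-4+\frac2m.$$

The function $1/m$ is strictly convex, and the average cluster size is $2$. So every $k$-clustering costs at least $k$, with equality exactly when every cluster is an edge. The perfect matching is thus the unique optimum. Each of its clusters has diameter and gap $\sqrt2$, so it is $1$-separated.

Run the assumed clustering algorithm with $\delta=\sigma/2$. Accept if it stays within its resource bounds and returns a perfect matching of $H$, which can be checked in $O(1)$ rounds. One cycle is accepted with probability at least $0.9$, and two cycles with probability at most $1/2$. With $O(\log n)$ parallel repetitions, we distinguish the two cases with high probability in $o(\log n)$ rounds. This contradicts the conjecture. ∎
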